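# Exact worst-case error and iteration count of the prior-preconditioned conjugate gradient sampler in Bayesian sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs samplers for Bayesian sparse regression spend most of their time on a high-dimensional Gaussian update. Nishimura and Suchard carry out this update with the prior-preconditioned conjugate gradient (CG) method. They bound its error by discarding the large eigenvalues and applying the Chebyshev estimate to the rest. In this article, we replace their bound with the best possible one: given any upper bounds on the ordered eigenvalues, we determine the worst-case CG error exactly. One consequence is the sharp estimate $2(1-\bar\kappa^{-1/2})^k$ after $k$ iterations, where $\bar\kappa$ is the geometric mean of the $k$ largest eigenvalues. We then show that the CG error controls the total variation distance between the truncated sampler and its target, although the sampler's output is not Gaussian. Finally, for logistic regression with $s$ true signals and a horseshoe prior with a small global scale, we prove that $O(s)$ iterations suffice at stationarity under every bounded design. This order cannot be improved.

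*Keywords:* Conjugate gradient, horseshoe prior, logarithmic potential, Markov chain Monte Carlo, superlinear convergence, total variation

## 1 Introduction

Consider logistic regression of a binary outcome $y\in\{0,1\}^n$ on a design matrix $X\in\mathbb R^{n\times p}$, under the shrinkage prior $\beta_j\mid\tau,\lambda_j\sim\mathcal N(0,\tau^2\lambda_j^2)$. With the Pólya-Gamma variables $\omega$ of Polson et al. (2013), the full conditional of the coefficients is

$$
\beta\mid\omega,\lambda,\tau,y\sim\mathcal N\big(\Phi^{-1}X^\top(y-\tfrac12),\,\Phi^{-1}\big),\qquad \Phi=H+\tau^{-2}\Lambda^{-2}, \tag{1.1}
$$

where $H=X^\top\Omega X$, $\Omega=\operatorname{diag}(\omega)$ and $\Lambda=\operatorname{diag}(\lambda)$.

A draw from (1.1) is obtained by generating $b\sim\mathcal N(X^\top(y-\frac12),\Phi)$, which is cheap, and solving $\Phi\beta=b$ (Papandreou & Yuille 2010). Nishimura & Suchard (2023) solve this system by CG, with the prior precision as preconditioner. The preconditioned matrix is

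$$
\tilde\Phi=I_p+\tau^2\Lambda H\Lambda ,
$$

and we denote its eigenvalues by $\nu_1\ge\dots\ge\nu_p\ge1$. For the iterates $\beta^{(0)},\beta^{(1)},\dots$, computed in exact arithmetic, put

$$
\operatorname{err}_k=\frac{\|\beta^{(k)}-\beta\|_\Phi}{\|\beta^{(0)}-\beta\|_\Phi},\qquad \|v\|_\Phi^2=v^\top\Phi v .
$$

Let $\lambda_{(i)}$ be the $i$-th largest local scale. Let $H_{(-i)}$ be $H$ without the rows and columns of the $i$ largest scales, and let $\nu_\ell(\cdot)$ denote the $\ell$-th largest eigenvalue of a matrix. The main result of Nishimura and Suchard (their Theorem 2.6 and its proof) is that $\nu_{m+1}\le\tilde\kappa_m$ and

$$
\operatorname{err}_{m+m'}\le2\left(\frac{\tilde\kappa_m^{1/2}-1}{\tilde\kappa_m^{1/2}+1}\right)^{m'},\qquad 
\tilde\kappa_m=1+\min_{i+\ell=m}\tau^2\lambda_{(i+1)}^2\,\nu_{\ell+1}(H_{(-i)}). \tag{1.2}
$$

This result leaves three questions. First, it credits the initial $m$ iterations with no progress, so one may ask for the optimal bound. Second, it measures the error in solving a linear system and does not bound the total variation error of the sampler. Third, it depends on the random quantities $\tau,\lambda,\omega$. Nishimura and Suchard argue heuristically that $O(s)$ iterations suffice when $s$ coefficients are far from zero, but they do not prove it.

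The argument behind (1.2) goes back at least to Axelsson & Lindskog (1986). Beckermann & Kuijlaars (2001) describe superlinear convergence of CG by potential theory, in an asymptotic $k$-th root sense. For a single matrix with small outlying eigenvalues, Beckermann & Helart (2017) obtain such bounds up to a large universal factor. On the sampling side, Pandolfi et al. (2024) analyze the Jacobi-preconditioned sampler for mixed models through effective condition numbers. Gilavert et al. (2015) remove the truncation bias by adding an accept-reject step. Total variation guarantees are known for samplers that apply a fixed polynomial and so have Gaussian output (Chewi et al. 2024; see Zhou & Suzuki 2026 for lower bounds). We know of none for the CG iterate itself.

This article answers the three questions, the last one for the horseshoe prior. Section 2.1 gives the exact worst-case error, and Section 2.2 derives closed-form rates from it. Section 2.3 specializes them to a strict improvement of (1.2). Section 2.4 treats total variation, and Section 2.5 proves the $O(s)$ iteration count. Appendix A contains the proofs concerning the sampler, and Appendix B those concerning CG in general.

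## 2 Convergence theory for conjugate gradient sampler

### 2.1 Worst-case CG error under eigenvalue bounds

Theorems 2.1 and 2.2 apply to any preconditioned positive definite system. Fix $1\le k<p$, and suppose all we know of the preconditioned matrix is that

$$
\nu_p\ge1\quad\text{and}\quad\nu_j\le\kappa_j\ \text{ for } j=1,\dots,k, \tag{2.1}
$$

where $\kappa_1\ge\dots\ge\kappa_k\ge1$. If $\kappa_k=1$, there are at most $k$ distinct eigenvalues and $\operatorname{err}_k=0$. Otherwise define

$$
V_\sigma(\nu)=-\int\log\Big|1-\frac t\nu\Big|\,\sigma(dt),\qquad 
W=\sup_\sigma\ \sum_{j=1}^k\ \operatorname*{ess\,inf}_{1\le\nu\le\kappa_j}V_\sigma(\nu). \tag{2.2}
$$

Here $\sigma$ ranges over compactly supported probability measures on $[1,\infty)$, and the essential infimum refers to Lebesgue measure.

**Theorem 2.1.** *Let $\kappa_k>1$. Over all systems satisfying (2.1) and all initial vectors,*

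$$
\sup\ \operatorname{err}_k=\frac1{\cosh W}.
$$

The identity is not asymptotic and needs no regularity of the $\kappa_j$. The maximization in (2.2) is concave, and each choice of $\sigma$ certifies an error bound.

For the inequality "$\le$" we use the bands of the extremal polynomial, a device taken from Christiansen et al. (2020). The reverse inequality needs a discretization of an arbitrary bounded density into $k+1$ eigenvalues with no loss at all, which Lemma B.1 provides.

### 2.2 Explicit rates and role of geometric mean

For $1\le\kappa\le\nu$, define

$$
\rho(\kappa,\nu)=\left(\frac{\sqrt{1-1/\nu}+\sqrt{1/\kappa-1/\nu}}{1+\sqrt{1/\kappa}}\right)^{2},\qquad 
\rho(\kappa)=\rho(\kappa,\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

The factor $\rho(\kappa,\nu)$ increases with $\nu$ and is always less than 1.

**Theorem 2.2.** *Under (2.1), for every $\kappa\ge1$,*

$$
\operatorname{err}_k\le2\prod_{j=1}^k\rho\big(\kappa,\max\{\kappa,\kappa_j\}\big). \tag{2.3}
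$$

*Moreover, with $\bar\kappa=(\kappa_1\cdots\kappa_k)^{1/k}$,*

$$
\operatorname{err}_k\le2\big(1-\bar\kappa^{-1/2}\big)^k. \tag{2.4}
$$

*Neither the constant 2 nor the base $1-\bar\kappa^{-1/2}$ in (2.4) can be lowered.*

The bound (2.3) interpolates between the product bound of Winther (1980), at $\kappa=1$, and the Chebyshev bound, at $\kappa=\kappa_1$. We claim little novelty for this inequality alone. It is the large-outlier counterpart of Corollary 1.6 of Beckermann & Helart (2017), and bounds of its type also follow from inequality (1.8) of Christiansen et al. (2020) by a limiting argument.

The bound (2.4) says that CG keeps its square-root acceleration when the largest eigenvalue is replaced by a geometric mean. Winther's bound gives only $(1-\bar\kappa^{-1})^k$ in these terms. Determinants also appear, together with traces, in the bounds of Kaporin (1994) and in the quasi-Newton analysis of Byrd & Nocedal (1989). To our knowledge, the sharp form (2.4) is new.

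### 2.3 Error bounds under prior-preconditioning

Let $q_j=\tau^2\lambda_j^2H_{jj}$, with decreasing rearrangement $q_{(1)}\ge\dots\ge q_{(p)}$. Define

$$
\hat\kappa_j=\min\Big\{\tilde\kappa_{j-1},\ 1+\min_{0\le i<j}\frac1{j-i}\sum_{l>i}q_{(l)}\Big\},\qquad L=\sum_{j=1}^p\log(1+q_j).
$$

**Theorem 2.3.** *The prior-preconditioned matrix satisfies (2.1) with $\kappa_j=\hat\kappa_j$. For $m,m'\ge0$ with $1\le m+m'<p$,*

$$
\operatorname{err}_{m+m'}\le2\,\rho(\hat\kappa_{m+1})^{m'}\prod_{j=1}^m\rho(\hat\kappa_{m+1},\hat\kappa_j). \tag{2.5}
$$

*For every $k\ge1$,*

$$
\operatorname{err}_k\le2\big(1-e^{-L/(2k)}\big)^k. \tag{2.6}
$$

Since $\hat\kappa_{m+1}\le\tilde\kappa_m$, the bound (2.5) is never worse than (1.2). In addition, each of the first $m$ iterations now contributes a factor less than 1.

The two sources of improvement differ in size. With the eigenvalue bounds held fixed, no argument can save more than about half of the iterations required by the method of (1.2). This is because the $k+1$ Chebyshev extreme points of $[1,\kappa_k]$ satisfy (2.1). The trace term in $\hat\kappa_j$, an elementary device also used by Spielman & Woo (2009), can save an unbounded factor, and so can (2.6).

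For a concrete comparison, let $p=R^5$ with $R\ge2$ and $\Omega=I$. Let $X$ consist of $R$ orthogonal $\pm1$ columns, each repeated $R^4$ times. Let $\tau^2\lambda_j^2=1/(nj^2)$, which is the typical decay of ordered horseshoe scales. For $i<R$, the matrix $H_{(-i)}$ has $R$ eigenvalues of size at least $n(R^4-R)$, so $\tilde\kappa_m\ge R^2$ for all $m<R$. The right-hand side of (1.2) therefore exceeds 1 throughout the first $p^{1/5}/4$ iterations. On the other hand, $L\le\log(\sinh(\pi)/\pi)<1.31$, so (2.6) gives $\operatorname{err}_7<10^{-6}$ for every $p$.

### 2.4 Accuracy of truncated sampler in total variation

The iterate $\beta^{(k)}$ is a nonlinear function of $b$, so its law is in general not Gaussian. Closeness of two random vectors does not usually imply closeness of their laws in total variation. For CG it does.

**Theorem 2.4.** *Fix $\omega,\lambda,\tau,y$, the initial vector $\beta^{(0)}$ and $k\ge1$. The total variation distance $\delta_k$ between the law of $\beta^{(k)}$ and the distribution (1.1) satisfies*

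$$
\delta_k\le4(\sqrt p+k)\,\big(\mathbb E\|\beta^{(k)}-\beta\|_\Phi^2\big)^{1/2}.
$$

The proof works for any non-degenerate Gaussian target and any fixed preconditioner. It uses the Jacobian of the CG iterate, which was computed by Gratton et al. (2014). The new steps are a global injectivity property of the CG map and a bound on the expected size of the Jacobian of its error.

### 2.5 Computational complexity under horseshoe posterior

We now draw $\tau,\lambda,\omega$ from the posterior under the horseshoe prior (Carvalho et al. 2010). Our assumptions are as follows.

- **(A1)** The design satisfies $|x_{ij}|\le1$. The outcome follows the logistic model with a coefficient vector $\beta^*$ that has at most $s$ non-zero entries, where $1\le s\le p$. We fix any $N\ge\max\{2,np,\|\beta^*\|_\infty\}$.
- **(A2)** The $\lambda_j$ are standard half-Cauchy, independent of each other and of $\tau$. The prior of $\tau$ is supported on $(0,\bar\tau]$ and gives mass at least $1/N$ to $[\bar\tau/N,\bar\tau]$. The quantity $s_0=p\sqrt n\,\bar\tau$ lies in $[e^{-N},s]$.

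No condition is placed on the correlations among the predictors or on the smallest signal. A fixed $\tau=\bar\tau$ is allowed. Up to a constant, $s_0$ is then the prior guess for the number of signals (Piironen & Vehtari 2017).

**Theorem 2.5.** *Assume (A1) and (A2). Given $y$, draw $(\beta',\tau,\lambda,\omega)$ from the augmented posterior, and run the CG sampler from $\beta^{(0)}=0$ or from $\beta^{(0)}=\beta'$. There is an absolute constant $C$ such that*

$$
\mathbb E\,\delta_k\le\frac2N+e^{-n}\qquad\text{whenever}\qquad k\ge s+C\left(1+\frac{s\log N}{\log(1+s+1/s_0)}\right). \tag{2.7}
$$

*The expectation is over $y$ and the posterior draw.*

If $s_0=N^{-u}$ with $u>0$, a choice that requires no knowledge of $s$, then $s+C(1+s/u)$ iterations suffice. This count does not depend on $n$, $p$ or the design, and for fixed $u$ an update costs $O(nps)$ operations. If instead $s_0=s$, the count is $O(s\log N/\log(2+s))$. This is again $O(s)$ when $s$ is at least a fixed power of $N$.

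The guarantee extends to whole runs. Start the exact and the truncated Gibbs samplers from the same posterior draw, and couple their $\beta$-updates maximally until they first differ. The exact chain is stationary. By a union bound, the laws of the first $T$ sweeps are within $T(2/N+e^{-n})$ in total variation, on average over $y$.

The leading term $s$ in (2.7) is necessary.

**Proposition 2.6.** *Fix $1\le s<p$ and $u>0$. There is a sequence of binary designs with $n\to\infty$, satisfying (A1) and (A2) with $N=np$ and $s_0=N^{-u}$, along which $\mathbb E\,\delta_s\to1$.*

## 3 Discussion

We have determined the best CG error bound that follows from upper bounds on the ordered eigenvalues, and we have turned CG error bounds into total variation guarantees. Under the horseshoe prior with a small global scale, this confirms the $O(nps)$ cost per update predicted by Nishimura and Suchard.

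Some limitations remain. Like (1.2), our bounds assume exact arithmetic, and rounding can delay the removal of large eigenvalues (Gergelits & Strakoš 2014). In Theorem 2.4 the iteration count may depend on $\omega,\lambda,\tau$ but not on $b$, which excludes residual-based stopping rules. Theorems 2.1–2.4 hold under any shrinkage prior, whereas Theorem 2.5 covers neither the Bayesian bridge nor untruncated priors on $\tau$. It also concerns the cost of one update and says nothing about the mixing time.

## Appendix A Proofs

We take Theorem 2.2 as given here. It is proved independently in Appendix B.

Let $\mathcal P_k$ be the set of real polynomials $R$ of degree at most $k$ with $R(0)=1$. Write $\tilde\Phi=U\operatorname{diag}(\nu)U^\top$ with $U$ orthogonal, and put

$$
z=\operatorname{diag}(\nu)^{1/2}U^\top(\tau\Lambda)^{-1}(\beta-\beta^{(0)}). \tag{A.1}
$$

By the optimality property of CG, the same affine map sends $\beta^{(k)}$ to $z-e(z)$, where

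$$
e_j(z)=R_z(\nu_j)z_j,\qquad R_z\in\operatorname*{argmin}_{R\in\mathcal P_k}\sum_jR(\nu_j)^2z_j^2,\qquad\|e(z)\|=\|\beta^{(k)}-\beta\|_\Phi. \tag{A.2}
$$

### A.1 Proof of Theorem 2.3

Delete from $\tilde\Phi-I$ the rows and columns of the $i$ largest $q_l$. The remaining matrix is positive semidefinite with trace $\sum_{l>i}q_{(l)}$. By interlacing, $\nu_j-1$ is at most its $(j-i)$-th largest eigenvalue. Hence

$$
\nu_j\le1+\frac1{j-i}\sum_{l>i}q_{(l)}\qquad(0\le i<j). \tag{A.3}
$$

Together with $\nu_j\le\tilde\kappa_{j-1}$, this gives $\nu_j\le\hat\kappa_j$. The sequence $\hat\kappa_j$ is non-increasing, so (2.5) is (2.3) with $\kappa=\hat\kappa_{m+1}$.

For $k<p$, Hadamard's inequality gives $\nu_1\cdots\nu_k\le\det\tilde\Phi\le e^L$. Thus (2.6) follows from (2.4) with $\kappa_j=\nu_j$. For $k\ge p$ the error is zero. ∎

### A.2 Proof of Theorem 2.4

The vector $z$ is Gaussian with identity covariance. Let $\bar z$ be its mean and $\varphi$ its density. We must compare the laws of $z$ and $F(z)=z-e(z)$. We may assume that there are more than $k$ distinct eigenvalues, since otherwise $e=0$. We work on the open set of full measure on which every $z_j\ne0$.

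Put $v_j=(\nu_j,\dots,\nu_j^k)^\top$ and $r_j=R_z(\nu_j)=1-v_j^\top c$, where $c=c(z)\in\mathbb R^k$. The matrix $G=\sum_jz_j^2v_jv_j^\top$ is invertible, and it remains so when any one term is dropped. Hence $c$ is the unique, smooth solution of the normal equations

$$
\sum_jz_j^2r_jv_j=0. \tag{A.4}
$$

Let $S=\sum_j|r_j|$, and let $\mathcal G$ be the open set on which $S<1$.

*Step 1: the Jacobian.* Differentiating (A.4) gives $\partial c/\partial z_i=2z_ir_iG^{-1}v_i$. Therefore

$$
De=(I-2P)\operatorname{diag}(r),\qquad P_{ji}=z_jz_i\,v_j^\top G^{-1}v_i .
$$

The matrix $P$ is an orthogonal projection of rank $k$, so the singular values of $De$ are the $|r_j|$. By Weyl's inequality, the moduli of its eigenvalues sum to at most $S$. It follows that $|\det DF|\ge1-S$ on $\mathcal G$.

*Step 2: $F$ is injective on $\mathcal G$.* Suppose that $F(z)=F(z')=u$ with $z,z'\in\mathcal G$. Then $u_j=(1-r_j)z_j\ne0$, and (A.4) becomes

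$$
\sum_ju_j^2\chi(r_j)v_j=0,\qquad \chi(r)=\frac r{(1-r)^2}.
$$

The same identity holds for $r'$. Subtract the two and take the inner product with $c'-c$ to obtain

$$
\sum_ju_j^2\{\chi(r_j)-\chi(r_j')\}(r_j-r_j')=0.
$$

Since $\chi$ is strictly increasing on $(-1,1)$, we get $r=r'$ and hence $z=z'$.

*Step 3: overlap of the two laws.* Consider the image under $F$ of the measure with density $\mathbf 1_{\mathcal G}\min\{\varphi,(\varphi\circ F)|\det DF|\}$. It is dominated by the law of $F(z)$. By Step 2 and a change of variables, it is also dominated by the law of $z$. Its mass is therefore at most $1-\delta_k$.

We have $\varphi(F(z))/\varphi(z)\ge\exp(-\|z-\bar z\|\|e\|-\|e\|^2/2)$, and $1-\exp(-x^2/2)\le x$ for $x\ge0$. Using Step 1 on $\mathcal G$ and $S\ge1$ off $\mathcal G$, we obtain

$$
\delta_k\le\mathbb ES+\mathbb E\big[(\|z-\bar z\|+1)\|e\|\big]\le\mathbb ES+(\sqrt p+1)(\mathbb E\|e\|^2)^{1/2}. \tag{A.5}
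$$

*Step 4: bounding $\mathbb ES$.* Condition on all coordinates except $x=z_j$. Let $a$ be the value of $r_j$ when the $j$-th term is omitted from the least squares problem (A.2). Let $h=v_j^\top(G-x^2v_jv_j^\top)^{-1}v_j>0$. Neither $a$ nor $h$ depends on $x$. The rank-one update formulas for least squares give

$$
r_j=\frac a{1+hx^2},\qquad P_{jj}=\frac{hx^2}{1+hx^2},\qquad\|e\|^2\ge\frac{a^2x^2}{1+hx^2}.
$$

Consequently,

$$
|e_j|+P_{jj}\|e\|\ge\frac{|ax|}{\sqrt{1+hx^2}}\ge\frac{|a|\min\{|x|,1\}}{\sqrt{1+h}}.
$$

The density of $x$ is at most $(2\pi)^{-1/2}$. This gives $\mathbb E\min\{|x|,1\}\ge1-(2\pi)^{-1/2}>0.6$ and

$$
\mathbb E\frac1{1+hx^2}\le\min\Big\{1,\sqrt{\frac\pi{2h}}\Big\}\le\sqrt{\frac{1+\pi/2}{1+h}}.
$$

Since $\sqrt{1+\pi/2}/0.6<3$, we get $\mathbb E|r_j|\le3\,\mathbb E[\,|e_j|+P_{jj}\|e\|\,]$. Summing over $j$ and using $\operatorname{tr}P=k$ yields $\mathbb ES\le3(\sqrt p+k)\,\mathbb E\|e\|$. Substituting into (A.5) proves the theorem. ∎

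### A.3 Proof of Theorem 2.5

Steps 1 and 2 follow a familiar route: an event of very small prior probability has small posterior probability (Ghosal & van der Vaart 2007; see Song & Liang 2023 for shrinkage priors). The variational bound in Step 1 is in the manner of Kakade & Ng (2004).

Put $w_j=n\tau^2\lambda_j^2$ and $x=\sqrt n\,\tau\le s_0/p\le1$. The half-Cauchy density is at most $(2/\pi)\min\{1,\lambda^{-2}\}$. Under the prior given $\tau$, we therefore have, for all $t>0$,

$$
\mathbb E\min\Big\{1,\frac{w_j}t\Big\}\le\frac{4x}{\pi\sqrt t},\qquad\mathbb P(w_j>1)\le\min\Big\{\frac12,\frac{2x}\pi\Big\}. \tag{A.6}
$$

*Step 1: comparison with the prior.* Let $f_\beta(y)$ be the likelihood, and fix $\tau\in[\bar\tau/N,\bar\tau]$. The Hessian of $\log f_\beta(y)$ is bounded below by $-X^\top X/4$. For any product measure $\bigotimes_jQ_j$ with mean $\beta^*$, Jensen's inequality then gives

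$$
\log\int\frac{f_\beta(y)}{f_{\beta^*}(y)}\,\pi(d\beta\mid\tau)\ge-\sum_j\Big\{\frac n8\operatorname{Var}(Q_j)+\operatorname{KL}\big(Q_j\,\|\,\pi(d\beta_j\mid\tau)\big)\Big\}. \tag{A.7}
$$

Choose a set $J$ of $s$ indices containing the support of $\beta^*$.

For $j\notin J$, let $Q_j$ be the prior law of $\beta_j$ conditioned on $w_j\le1$. Then $n\operatorname{Var}(Q_j)\le\mathbb E\min\{1,w_j\}$, and the divergence is at most $-\log\mathbb P(w_j\le1)$. Both are at most $4x/\pi$ by (A.6). These indices contribute at most $1.5\,px\le1.5\,s$ to the sum in (A.7).

For $j\in J$, let $Q_j$ be uniform on $[\beta_j^*-n^{-1/2},\beta_j^*+n^{-1/2}]\subset[-2N,2N]$. The event $\tau\lambda_j\in[2N,4N]$ has prior probability at least $\tau/(5\pi N)$. On this event, the normal density of $\beta_j$ is at least $e^{-1/2}/(4N\sqrt{2\pi})$ throughout $[-2N,2N]$. So the prior density is at least $\tau/(260N^2)$ on that interval. As $\tau\ge s_0/(Np\sqrt n)$, each such index contributes at most $1/24+\log(130N^4/s_0)$.

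Now integrate over $\tau$ and use $130e^{37/24}\le2^{10}\le N^{10}$. For every $y$, the marginal likelihood is at least $e^{-K}f_{\beta^*}(y)$, where

$$
K=s\log(N^{15}/s_0).
$$

Multiply Bayes' formula by $f_{\beta^*}(y)$ and sum over $y$. This shows that

$$
\text{the law of }(\beta',\tau,\lambda)\text{ is at most }e^K\text{ times the prior.} \tag{A.8}
$$

*Step 2: few eigenvalues are large.* Let $M=1+s+1/s_0$. We choose a threshold $t\in[1/N,32s]$, and put $\eta=4s_0/(s\sqrt t)$ and $\rho=\rho(1+t)$.

- If $s_0\ge1/(256s)$, take $t=32s$. Then $M\le(2s)^9$, $\eta\le(2s)^{-1/2}$ and $\log(1/\rho)\ge2/\sqrt{33s}$.
- If $s_0<1/(256s)$, take $t=\max\{s_0,1/N\}$. Then $M\le s_0^{-2}$, $\eta\le4\sqrt{s_0}\le s_0^{1/4}$ and $\rho\le t$.

In both cases, for an absolute constant $C_1$,

$$
\eta\le M^{-1/18},\qquad\frac\eta{s_0}\le N^3,\qquad\frac{\log N}{\log(1/\rho)}\le C_1\Big(1+\frac{s\log N}{\log M}\Big). \tag{A.9}
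$$

Set $D=\sum_j\min\{1,w_j/t\}$ and $d=s+\lceil342\,s\log N/\log M\rceil$. Under the prior given $\tau$, $D$ is a sum of independent $[0,1]$-valued variables with total mean at most $4s_0/(\pi\sqrt t)$. By Chernoff's bound, the prior probability of $D\ge d$ is at most $\{4es_0/(\pi d\sqrt t)\}^d\le\eta^d$. By (A.8) and (A.9), its actual probability satisfies

$$
\mathbb P(D\ge d)\le(N^{15}\eta/s_0)^s\,\eta^{d-s}\le N^{18s}N^{-19s}\le1/N.
$$

Given $\beta'$, the $\omega_i$ are independent $\mathrm{PG}(1,x_i^\top\beta')$ variables. Each is a tilt of $\mathrm{PG}(1,0)$ by a non-increasing function, and $\mathrm{PG}(1,0)$ has Laplace transform $\theta\mapsto1/\cosh\sqrt{\theta/2}$ (Polson et al. 2013). Thus $\mathbb E[e^{2\omega_i}\mid\beta']\le1/\cos1<e$, and $\mathbb P(\sum_i\omega_i>n)\le e^{-n}$.

Let $\mathcal E=\{D<d,\ \sum_i\omega_i\le n\}$. For $C$ large enough, (2.7) forces $k\ge d$. We may also assume $k<p$, since otherwise $\delta_k=0$. On $\mathcal E$ we have $q_j\le w_j$ for all $j$. With $i=\#\{j:w_j>t\}\le D<d$, it follows that

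$$
\sum_{l>i}q_{(l)}\le t(D-i)\le t(d-i).
$$

By (A.3), $\nu_d\le1+t$ on $\mathcal E$.

*Step 3: conclusion.* In (A.2), use the trial polynomial $\prod_{\nu_j>1+t}(1-\nu/\nu_j)$ times the normalized Chebyshev polynomial of degree $k-d$ for $[1,1+t]$. On $\mathcal E$ this gives

$$
\|\beta^{(k)}-\beta\|_\Phi\le2\rho^{k-d}\sqrt{1+t}\ \|(\tau\Lambda)^{-1}(\beta-\beta^{(0)})\|.
$$

Under the prior, $\xi=(\tau\Lambda)^{-1}\beta'$ is standard normal, so $\exp(\|\xi\|^2/4)$ has prior mean $2^{p/2}$. By (A.8) and Jensen's inequality, $\mathbb E\|\xi\|^2\le4K+2p$. The same bound holds with the exact solution $\beta$ in place of $\beta'$, because an exact Gibbs update preserves the posterior. Also, $K\le16N^2$ since $s_0\ge e^{-N}$.

Theorem 2.4 and Jensen's inequality now give $\mathbb E[\delta_k\mathbf 1_{\mathcal E}]\le N^{C_2}\rho^{k-d}$ for an absolute constant $C_2$. By (A.9), this is at most $1/N$ when $C$ in (2.7) is large enough. Adding $\mathbb P(\mathcal E^c)\le1/N+e^{-n}$ completes the proof. ∎

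### A.4 Proof of Proposition 2.6

Partition the rows into blocks of sizes $B,B^2,\dots,B^s$, and let $B\to\infty$. For $j\le s$, let column $j$ be the indicator of block $j$ and let $\beta_j^*=1$. Set the other columns and coefficients to zero, and fix $\tau=\bar\tau$. The posterior then factorizes over coordinates, and $\tilde\Phi$ is diagonal.

Let $j\le s$. The prior density near 1 is at least a fixed negative power of $B$. With probability tending to one, the binomial likelihood outside any fixed neighborhood of 1 is exponentially smaller than on a small enough neighborhood. Hence $\beta_j'\to1$ in probability.

Given $\beta'_j$, the scale $v=\tau\lambda_j$ has density proportional to $v^{-1}(\tau^2+v^2)^{-1}\exp\{-\beta_j'^2/(2v^2)\}$, so it is tight in $(0,\infty)$. By the law of large numbers, $H_{jj}/B^j$ tends to a positive constant. With $t_0=1$ and $t_j=\tilde\Phi_{jj}$, we conclude that $t_j/t_{j-1}\to\infty$ in probability.

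Take $k=s$, and index the coordinates in (A.1) by the columns of $X$. The trial polynomial $\prod_{j=1}^s(1-\nu/t_j)$ gives $\|e\|^2\le\sum_{j>s}z_j^2=O_P(1)$. Each $z_j$ is conditionally Gaussian with unit variance, so $|R_z(t_j)|\le\|e\|/|z_j|=O_P(1)$ for $1\le j\le s$.

The Lagrange basis polynomials $\ell_j$ of $t_0,\dots,t_s$ satisfy $\ell_0(0)\to1$ and $\ell_j(0)\to0$ for $j\ge1$. Since $1=\sum_j\ell_j(0)R_z(t_j)$, we get $R_z(1)\to1$. Therefore

$$
\frac{\beta^{(s)}_p-\beta_p^{(0)}}{\tau\lambda_p}=\{1-R_z(1)\}z_p\to0\quad\text{in probability}.
$$

Under the target (1.1), the corresponding quantity is Gaussian with unit variance. Hence $\mathbb E\delta_s\to1$. ∎

## Appendix B Theory of worst-case CG convergence

### B.1 CG error as interpolation problem

For $0<t_0<\dots<t_k$ with Lagrange basis polynomials $\ell_0,\dots,\ell_k$, the sign of $\ell_i(0)$ is $(-1)^i$. Put

$$
A(t_0,\dots,t_k)=\sum_{i=0}^k|\ell_i(0)|\ge1.
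$$

We use the following result of Greenbaum (1979). If there are more than $k$ distinct eigenvalues, then

$$
\max_{\beta^{(0)}}\operatorname{err}_k=\min_{R\in\mathcal P_k}\max_j|R(\nu_j)|=\max\frac1{A(t_0,\dots,t_k)}, \tag{B.1}
$$

where the last maximum is over all choices of $k+1$ distinct eigenvalues. Otherwise $\operatorname{err}_k=0$.

We also need the classical potential of the arcsine distribution $\alpha_{[a,b]}$ on $[a,b]$:

$$
\int\log|x-t|\,\alpha_{[a,b]}(dt)=
\begin{cases}\log\dfrac{b-a}4,&x\in[a,b],\\[2mm]
2\log\dfrac{\sqrt{|x-a|}+\sqrt{|x-b|}}2,&x\in\mathbb R\setminus[a,b].\end{cases} \tag{B.2}
$$

**Lemma B.1.** *Let $\mu$ be a measure of mass $k$ on $[1,\kappa_1]$ with bounded density, and let $w>0$. Suppose that*

$$
U_\mu(t):=-\int\log|1-t/\nu|\,\mu(d\nu)\le w\qquad\text{for all }t\in[1,\kappa_1].
$$

*Let $t_0=1$ and $t_i=\min\{t:\mu[1,t]=i\}$ for $i=1,\dots,k$. Then $A(t_0,\dots,t_k)\le\cosh w$.*

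*Proof.* Using the principal logarithm, define

$$
g(\zeta)=\cosh\Big(w+\int\log(1-\zeta/\nu)\,\mu(d\nu)\Big),\qquad\zeta\in\mathbb C\setminus[1,\infty).
$$

The measure $\mu$ is carried by $[1,t_k]$ and has integer mass. So $g$ extends analytically to $\mathbb C\setminus[1,t_k]$, and $g(\zeta)=O(|\zeta|^k)$ at infinity.

Because the density is bounded, the derivative of the integral is $O(1+|\log|\operatorname{Im}\zeta||)$. Thus $g$ is locally Hölder continuous of order $1/2$ up to the real axis from either side. Its boundary values are

$$
g(t\pm\mathrm i0)=\cosh\big(w-U_\mu(t)\mp\mathrm i\pi\mu[1,t]\big).
$$

In particular, $g(t_i)$ is well defined and real, with $(-1)^ig(t_i)\ge1$. For $t\in(t_{i-1},t_i)$, the quantity

$$
\operatorname{Im}g(t+\mathrm i0)=-\sinh\big(w-U_\mu(t)\big)\sin\big(\pi\mu[1,t]\big)
$$

is zero or has sign $(-1)^i$. This is also the sign of $\Pi(t)=\prod_{l=0}^k(1-t/t_l)$ on that interval.

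Now let $h=\{g-\sum_ig(t_i)\ell_i\}/\Pi$. This function is analytic off $[1,t_k]$, vanishes at infinity, and satisfies $h(\bar\zeta)=\overline{h(\zeta)}$. It is $O(|\zeta-t_i|^{-1/2})$ near each $t_i$ and has continuous boundary values elsewhere. Shrinking the contour in Cauchy's formula onto $[1,t_k]$ gives

$$
h(0)=\frac1\pi\int_1^{t_k}\frac{\operatorname{Im}g(t+\mathrm i0)}{t\,\Pi(t)}\,dt\ge0.
$$

Hence $\cosh w=g(0)\ge\sum_ig(t_i)\ell_i(0)\ge\sum_i|\ell_i(0)|$. ∎

### B.2 Proof of Theorem 2.1

Equation (B.3) below, which uses only (B.2), shows that $W>0$.

*Upper bound.* Let $t_0<\dots<t_k$ be eigenvalues. Then $t_0\ge1$, and $t_i\le\kappa_{k+1-i}$ for $i\ge1$. The polynomial $Q=\sum_i(-1)^i\ell_i$ satisfies $Q(t_i)=(-1)^i$ and $Q(0)=A:=A(t_0,\dots,t_k)$.

For $\phi\in(0,\pi)$, the polynomial $Q-\cos\phi$ has a root $x_i(\phi)$ in each interval $(t_{i-1},t_i)$, and these are all its roots. Therefore

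$$
-\sum_{i=1}^k\log\Big|1-\frac t{x_i(\phi)}\Big|=\log|A-\cos\phi|-\log|Q(t)-\cos\phi|.
$$

By (B.2), for real $v$ the average of $\log|v-\cos\phi|$ over $\phi$ equals $\operatorname{arcosh}(\max\{|v|,1\})-\log2$. So the average of the right-hand side is at most $\operatorname{arcosh}A$ for every real $t$.

Integrate against $\sigma(dt)$. The left-hand side is bounded below for $t$ in the support of $\sigma$, so we may exchange the integrals:

$$
\operatorname{arcosh}A\ge\sum_{i=1}^k\frac1\pi\int_0^\pi V_\sigma(x_i(\phi))\,d\phi\ge\sum_{i=1}^k\ \operatorname*{ess\,inf}_{[1,\kappa_{k+1-i}]}V_\sigma.
$$

For the last step, note that if $Z$ is a null set, then $x_i(\phi)\in Z$ forces $\cos\phi$ into the null set $Q(Z)$. Taking the supremum over $\sigma$ gives $A\ge\cosh W$. By (B.1), $\operatorname{err}_k\le1/\cosh W$. In particular, $W$ is finite.

*Lower bound.* Let $\mathcal M$ be the convex set of sums $\mu=\mu_1+\dots+\mu_k$, where $\mu_j$ is a probability measure on $[1,\kappa_j]$ with bounded density. Let $\sigma$ range over the probability measures on $[1,\kappa_1]$, which form a weakly compact convex set.

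The pairing $\int U_\mu\,d\sigma=\int V_\sigma\,d\mu$ is affine in each argument. It is continuous in $\sigma$ because $U_\mu$ is continuous. Under these conditions the Kneser–Fan minimax theorem (Sion 1958) allows the maximum and the infimum to be exchanged:

$$
\inf_{\mu\in\mathcal M}\ \max_{[1,\kappa_1]}U_\mu=\max_\sigma\inf_{\mu\in\mathcal M}\int V_\sigma\,d\mu=\max_\sigma\sum_{j=1}^k\operatorname*{ess\,inf}_{[1,\kappa_j]}V_\sigma\le W.
$$

So for each $w>W$, some $\mu\in\mathcal M$ satisfies the hypothesis of Lemma B.1. Since $\mu[1,\kappa_j]\ge k+1-j$, the points of that lemma satisfy $t_{k+1-j}\le\kappa_j$.

The matrix $\tilde\Phi=\operatorname{diag}(t_k,\dots,t_1,1,\dots,1)$ therefore satisfies (2.1). It is the prior-preconditioned matrix for $\tau\Lambda=I$ and $H=\tilde\Phi-I$. By (B.1) and the lemma, some initial vector has $\operatorname{err}_k\ge1/\cosh w$. Let $w\downarrow W$. ∎

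### B.3 Proof of Theorem 2.2

By continuity we may assume $\kappa_k>1$ and $\kappa>1$. Since $1/\cosh W\le2e^{-W}$, it suffices to exhibit suitable measures in (2.2). Write $\rho=\rho(\kappa)$ and $\gamma=(\sqrt\kappa+1)/2$, so that $\rho=1-1/\gamma$ and $(\kappa-1)/4=\rho\gamma^2$.

*Proof of (2.3).* Let $\sigma_0$ be the law of $t=1/u$ for $u\sim\alpha_{[1/\kappa,1]}$. We have $|1-t/\nu|=|u-1/\nu|/u$, so (B.2) gives

$$
V_{\sigma_0}(\nu)=-\log\rho\big(\kappa,\max\{\kappa,\nu\}\big)>0\qquad(\nu\ge1). \tag{B.3}
$$

This function is non-increasing, and (2.3) follows.

*Proof of (2.4).* Choose $\kappa$ so that $\gamma^2=\bar\kappa$, and let $\theta=1/(\sqrt\kappa-1)$. Define

$$
\sigma=(1+\theta)\sigma_0-\theta\,\alpha_{[1,\kappa]}.
$$

With respect to $\alpha_{[1,\kappa]}$, the measure $\sigma_0$ has density $\sqrt\kappa/t$. So $\sigma$ has density $\theta(\kappa/t-1)\ge0$ and is a probability measure. Moreover,

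$$
V_\sigma(\nu)+\theta\log\nu=(1+\theta)V_{\sigma_0}(\nu)+\theta\int\log|\nu-t|\,\alpha_{[1,\kappa]}(dt).
$$

By (B.2) and (B.3), this continuous function equals $-\log\rho+\theta\log\bar\kappa$ on $[1,\kappa]$. For $\nu>\kappa$ its derivative is

$$
\frac{\theta\nu-(1+\theta)\sqrt\kappa}{\nu\sqrt{(\nu-1)(\nu-\kappa)}}=\frac{\theta(\nu-\kappa)}{\nu\sqrt{(\nu-1)(\nu-\kappa)}}>0.
$$

Hence $V_\sigma\ge-\log\rho-\theta\log(\kappa_j/\bar\kappa)$ on $[1,\kappa_j]$. The terms $\log(\kappa_j/\bar\kappa)$ sum to zero, so $W\ge-k\log\rho$. As $\rho=1-\bar\kappa^{-1/2}$, this is (2.4).

*Sharpness.* Fix any $\kappa>1$ and take as eigenvalues the Chebyshev extreme points of $[1,\kappa]$,

$$
t_i=\gamma^2\big|1-\rho e^{\mathrm i\pi i/k}\big|^2,\qquad i=0,\dots,k,
$$

with $\kappa_j=t_{k+1-j}$. By (B.1), the worst-case error is $2\rho^k/(1+\rho^{2k})$.

Factoring $1-\rho^{2k}$ over the $2k$-th roots of unity gives $\prod_it_i=\gamma^{2k}\sqrt\kappa\,(1-\rho^{2k})$. Thus $\bar\kappa\to\gamma^2$ as $k\to\infty$, and

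$$
(1-\bar\kappa^{-1/2})^k\le\Big(\rho+\frac{\log\kappa}{4k\gamma}\Big)^k\le\rho^k\,\kappa^{1/(2\sqrt\kappa-2)}.
$$

The ratio of the worst-case error to the bound (2.4) is therefore at least $\kappa^{-1/(2\sqrt\kappa-2)}/(1+\rho^{2k})$. This is at least $1/(2e)$ for all $k$ and $\kappa$, so the base is sharp at every limiting value $\gamma^2>1$ of $\bar\kappa$. The ratio tends to 1 as $k\to\infty$ and then $\kappa\to\infty$, so the constant is sharp too. ∎

## References

Axelsson, O. & Lindskog, G. (1986), 'On the rate of convergence of the preconditioned conjugate gradient method', *Numer. Math.* **48**.

Beckermann, B. & Helart, T. (2017), 'On the sharpness of the weighted Bernstein-Walsh inequality, with applications to the superlinear convergence of conjugate gradients', arXiv:1707.07871.

Beckermann, B. & Kuijlaars, A. B. J. (2001), 'Superlinear convergence of conjugate gradients', *SIAM J. Numer. Anal.* **39**.

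Byrd, R. H. & Nocedal, J. (1989), 'A tool for the analysis of quasi-Newton methods with application to unconstrained minimization', *SIAM J. Numer. Anal.* **26**.

Carvalho, C. M., Polson, N. G. & Scott, J. G. (2010), 'The horseshoe estimator for sparse signals', *Biometrika* **97**.

Chewi, S., de Dios Pont, J., Li, J., Lu, C. & Narayanan, S. (2024), 'Query lower bounds for log-concave sampling', *J. ACM* **71**.

Christiansen, J. S., Simon, B. & Zinchenko, M. (2020), 'Asymptotics of Chebyshev polynomials, V. Residual polynomials', arXiv:2008.09669.

Gergelits, T. & Strakoš, Z. (2014), 'Composite convergence bounds based on Chebyshev polynomials and finite precision conjugate gradient computations', *Numer. Algorithms* **65**.

Ghosal, S. & van der Vaart, A. (2007), 'Convergence rates of posterior distributions for noniid observations', *Ann. Statist.* **35**.

Gilavert, C., Moussaoui, S. & Idier, J. (2015), 'Efficient Gaussian sampling for solving large-scale inverse problems using MCMC', *IEEE Trans. Signal Process.* **63**.

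Gratton, S., Titley-Peloquin, D., Toint, P. & Tshimanga Ilunga, J. (2014), 'Differentiating the method of conjugate gradients', *SIAM J. Matrix Anal. Appl.* **35**.

Greenbaum, A. (1979), 'Comparison of splittings used with the conjugate gradient algorithm', *Numer. Math.* **33**.

Kakade, S. M. & Ng, A. Y. (2004), 'Online bounds for Bayesian algorithms', *Adv. Neural Inf. Process. Syst.* **17**.

Kaporin, I. E. (1994), 'New convergence results and preconditioning strategies for the conjugate gradient method', *Numer. Linear Algebra Appl.* **1**.

Nishimura, A. & Suchard, M. A. (2023), 'Prior-preconditioned conjugate gradient method for accelerated Gibbs sampling in "large $n$, large $p$" Bayesian sparse regression', *J. Amer. Statist. Assoc.* **118**. Numbering refers to arXiv:1810.12437.

Pandolfi, A., Papaspiliopoulos, O. & Zanella, G. (2024), 'Conjugate gradient methods for high-dimensional GLMMs', arXiv:2411.04729.

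Papandreou, G. & Yuille, A. L. (2010), 'Gaussian sampling by local perturbations', *Adv. Neural Inf. Process. Syst.* **23**.

Piironen, J. & Vehtari, A. (2017), 'Sparsity information and regularization in the horseshoe and other shrinkage priors', *Electron. J. Stat.* **11**.

Polson, N. G., Scott, J. G. & Windle, J. (2013), 'Bayesian inference for logistic models using Pólya–Gamma latent variables', *J. Amer. Statist. Assoc.* **108**.

Sion, M. (1958), 'On general minimax theorems', *Pacific J. Math.* **8**.

Song, Q. & Liang, F. (2023), 'Nearly optimal Bayesian shrinkage for high-dimensional regression', *Sci. China Math.* **66**.

Spielman, D. A. & Woo, J. (2009), 'A note on preconditioning by low-stretch spanning trees', arXiv:0903.2816.

Winther, R. (1980), 'Some superlinear convergence results for the conjugate gradient method', *SIAM J. Numer. Anal.* **17**.

Zhou, H. & Suzuki, T. (2026), 'On complexity of Gaussian sampling', arXiv:2610.20492.
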